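# Scale-Free Coresets for Relational Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for relational $k$-median and $k$-means clustering summarize the results of a join by a coreset for one fixed Euclidean distance. The attributes of a database have unrelated units, and users change their minds about which attributes to use and how to scale them. We ask how large a single coreset must be if it is to work for every subset and every scaling of the $d$ attributes, and we answer in two regimes. For a fixed acyclic query over relations of $N$ tuples, $O(k^2\log^2N)$ join results suffice, and they can be found in roughly $O(k^2N)$ time. The exponent 2 is the smallest that works for all $d$, since $\Omega(k^{2-1/d})$ points can be necessary when $d$ is a power of two. For fixed $k\ge3$ and growing $d$, the optimal size is $d^{\lfloor\log_2(k+1)\rfloor}$ up to a factor $O(\log^2d)$. Such a coreset can be built for every acyclic join in time near-linear in $N$ and polynomial in the query size. Hence serving all $2^d$ projections has a quasi-polynomial price, and no bound polynomial in $k$ and $d$ is possible.

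## 1 Introduction

Clustering is often the first thing an analyst does with a new data set. In a relational database this data set is the result of a join, which may be far larger than the stored tables. Relational clustering algorithms therefore avoid computing it. They extract a small weighted set, called a coreset, on which every set of $k$ centers has almost the same cost as on the join results.

All of these algorithms fix the distance in advance. Yet one attribute may be a price, another a duration, and a third an identifier that should be ignored. There is no canonical way to combine them, so the analyst tries several subsets and normalizations. Each attempt invalidates the coreset and requires another computation over the database. The same issue appears inside the algorithm of Esmailpour and Sintos [ES24], which builds a separate coreset for the attribute subset of each inner node of a tree.

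In this paper we ask whether one small coreset can serve all of these choices at once.

### 1.1 Notation and problem definition

**Join queries.** Let $\boldsymbol q=R_1\Join\dots\Join R_m$ be a join query over $d$ real attributes, and let $\mathbf D$ be an instance with at most $N$ tuples per relation. The results form a set $\boldsymbol q(\mathbf D)\subset\mathbb R^d$ of at most $N^m$ points. The query is *acyclic* if its relations can be arranged in a tree in which the relations containing any given attribute are connected. We use a real RAM with the floor function. The notation $\tilde O$ hides $\log^{O(1)}N$ factors, and "with high probability" means with probability $1-N^{-\Omega(1)}$.

**Clustering.** A *scaling* is a vector $a\in\mathbb R_{\ge0}^d$. Define
$$\|x\|_a=\Big(\sum_j a_j^2x_j^2\Big)^{1/2},\qquad \phi_a(t,C)=\min_{c\in C}\|t-c\|_a .$$
For a finite set $P$ with positive weights $w$, let
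$$\mathrm{cost}_a(P,C)=\sum_{t\in P}w(t)\,\phi_a(t,C)^z .$$
Here $z=1$ gives $k$-median and $z=2$ gives $k$-means. Every statement below holds for both. Join results have weight 1. The scalings $a\in\{0,1\}^d$ give exactly the multi-set projections studied in [ES24].

**Definition 1.1.** A weighted set $\mathcal C\subset\mathbb R^d$ is a *scale-free $\varepsilon$-coreset* for $P$ if, for every scaling $a$ and every nonempty set $C\subset\mathbb R^d$ of at most $k$ centers,
$$(1-\varepsilon)\,\mathrm{cost}_a(P,C)\le \mathrm{cost}_a(\mathcal C,C)\le(1+\varepsilon)\,\mathrm{cost}_a(P,C).$$

Let $T_\gamma(x)$ be the running time of a standard $\gamma$-approximation algorithm on $\tilde O(x)$ weighted points, where $\gamma$ is a constant. Running it on a scale-free coreset gives a $(1+O(\varepsilon))\gamma$-approximation for any scaling, with no access to the database.

### 1.2 Related work

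Constant-factor algorithms for relational $k$-means were given by Curtin et al. [CM+20] and Moseley et al. [MPSW21], and coresets with additive error by Chen et al. [CYHD22]. Esmailpour and Sintos [ES24] obtained relative error with $O(k^2\log N)$ points, and later reduced the dependence on $k$ to linear [ES26]. For explicit point sets, coreset sizes independent of $d$ are known [FSS20, SW18]. These guarantees concern a single distance.

Two direct adaptations apply to our question. One can store a coreset for each of the $2^d$ subsets, which does not handle general scalings. One can also partition each attribute separately and take the Cartesian product, as in [CM+20]. The resulting grid does not depend on the scaling, but has $\tilde O(k^d)$ cells.

The closest question we know of is due to Cormode, Dickens and Woodruff [CDW21]. They study frequency statistics on a subset of columns revealed after the summary is built, and prove $2^{\Omega(d)}$ lower bounds for several statistics. They mention clustering as a motivation, but their bounds do not concern clustering costs. Braverman et al. [BJKW21] treat missing values, where each point has its own fixed set of coordinates. Simultaneous coresets [BLL18, BJKW19] vary the objective while keeping the distance fixed. To our knowledge, Definition 1.1 has not been studied before.

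### 1.3 Our results

Throughout the paper, $s=\lfloor\log_2(k+1)\rfloor$. Table 1 summarizes the results.

| Regime | Method | Valid for | Size | Running time |
|---|---|---|---|---|
| Fixed query | [ES24] | one scaling | $O(k^2\log N)$ | $\tilde O(k^2N+k^4+T_\gamma(k^2))$ |
| | [ES26] | one scaling | $\tilde O(k)$ | $\tilde O(kN+T_\gamma(k))$ |
| | product grid | all scalings | $\tilde O(k^d)$ | $\tilde O(k^dN)$ |
| | **Theorem 3.6** | all scalings | $O(k^2\log^2N)$ | $\tilde O(k^2N+T_\gamma(k))$ |
| | **Theorem 5.3** | all scalings | $\Omega(k^{2-1/d})$ | lower bound |
| Fixed $k\ge3$ | one coreset per subset | all subsets | $O(2^d)$ | exponential in $d$ |
| | **Theorem 4.5** | all scalings | $O(d^s\log^2d)$ | $N(dm\log N)^{O(1)}$ |
| | **Theorem 5.1** | all subsets | $\Omega(d^s)$ | lower bound |

**Table 1.** Bounds for acyclic queries and constant $\varepsilon$. In Theorem 5.3, $d$ is a power of two.

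Thus, up to logarithmic factors, the optimal size is quadratic in $d$ for $3\le k\le6$, cubic for $7\le k\le14$, and so on. Both lower bounds hold for arbitrary weighted point sets and arbitrarily large multiplicative error.

**Remark 1.** For a fixed cyclic query, materializing the bags of a hypertree decomposition gives an acyclic instance with $O(N^{\mathsf{fhw}})$ tuples, where $\mathsf{fhw}$ is the fractional hypertree width (see [ES24]). Our algorithms then apply with $N^{\mathsf{fhw}}$ in place of $N$.

**Remark 2.** Let $\Delta$ bound, for each attribute, the ratio of its range to the smallest gap between its distinct values. Our size bounds do not depend on $\Delta$. The running time of Theorem 3.6 assumes $\log\Delta=N^{O(1)}$, as holds for floating-point numbers with $O(\log N)$ bits. Its hidden constants, including the exponent of the logarithm in the running time, grow very quickly with $d$.

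## 2 Preliminaries

### 2.1 Relational and geometric tools

The first two lemmas concern a fixed acyclic query.

**Lemma 2.1** ([ES24]). *For an axis-parallel box $\square$, one can compute $n_\square=|\boldsymbol q(\mathbf D)\cap\square|$ in $\tilde O(N)$ time, and draw $M$ independent uniform samples from $\boldsymbol q(\mathbf D)\cap\square$ in $\tilde O(N+M)$ time.*

**Lemma 2.2** ([ES26, Theorem 6.6]). *In $\tilde O(kN+T_\gamma(k))$ time one can compute $k$ centers whose Euclidean cost on $\boldsymbol q(\mathbf D)$ is, with high probability, within a constant factor $\alpha\ge1$ of the optimum.*

Multiplying an attribute by a positive number does not change which tuples join. Hence Lemma 2.2 applies to every positive scaling.

**Lemma 2.3** (Bárány and Lehel [BL87]). *For every $d$ there is a number $h_d$ with the following property. Every finite set $W\subset\mathbb R^d$ has a subset $H$ of at most $h_d$ points such that each point of $W$ lies in the smallest axis-parallel box containing some two points of $H$.*

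### 2.2 Importance sampling

The *pseudo-dimension* of a family of functions is the largest $V$ for which there are points $t_i$ and thresholds $y_i$, $i\le V$, such that the comparisons $f(t_i)>y_i$ have all $2^V$ outcomes. It does not increase if $f(t)$ is replaced by $\psi_t(f(t))$ for fixed continuous nondecreasing maps $\psi_t$.

**Lemma 2.4** ([LLS01]). *Let $p$ be a positive distribution on a weighted set $P$, and let $\kappa\ge2$. Let $\mathcal F$ be a family of nonnegative functions of pseudo-dimension $V$ such that $w(t)f(t)\le\kappa p(t)$ and $\sum_tw(t)f(t)\le2$ for all $f\in\mathcal F$. Draw $M$ independent points from $p$, giving each drawn point $t$ weight $w(t)/(Mp(t))$. If*
$$M\ge c\,\kappa\,\eta^{-2}\big(V\log\kappa+\log(1/\delta)\big)$$
*for an absolute constant $c$, then with probability $1-\delta$ the sample estimates every sum $\sum_tw(t)f(t)$ within additive error $\eta$.*

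This is the relative-approximation theorem of [LLS01], applied to the $[0,1]$-valued functions $wf/(\kappa p)$ with offset $1/\kappa$. Its use for coresets follows [LS10, FL11].

**Lemma 2.5** (Lewis weights, see [CP15]). *For a weighted set $P\subset\mathbb R^d$ one can compute in polynomial time numbers $\tau(t)>0$ with $1\le\sum_t\tau(t)=O(d)$ such that, for every linear map $L$ and every $t\in P$,*
$$w(t)\|Lt\|^z\le\tau(t)\sum_{x\in P}w(x)\|Lx\|^z .$$

For linear functionals, this is the standard property of constant-factor overestimates of the $\ell_z$ Lewis weights of the rows $w(t)^{1/z}t$, to which we add $1/|P|$. For general $L$, average over the functionals $\langle g,L\,\cdot\rangle$ with $g$ Gaussian.

### 2.3 High level ideas

The algorithm of [ES24] combines clusterings of two disjoint attribute sets by taking the Cartesian product of their centers. In Section 3 we use this product for a different purpose. Consider all scalings whose optimum cost is at most a constant. Lemma 2.3, applied to this set of *scalings*, says that each is dominated by the coordinatewise maximum of two members of a constant-size list. The product of their two clusterings has $k^2$ centers and constant cost. So a constant number of partitions serve all scalings, and we find them by nested binary search.

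In Section 4 we bound how important a single tuple can be. A tuple is important when it is far from $k$ centers that serve nearly everything else. We turn this into a statement about $k+1$ bit patterns, one of which can be separated from the others by a polynomial of degree $s$. The dimension of the space of these polynomials bounds the total importance. Standard sampling would then give about $d^{s+1}$ points. We remove the extra factor $d$ by showing that the large values of any cost function essentially depend on only $k$ attributes.

## 3 From all scalings to a constant number of scalings

In this section $m$, $d$ and $\varepsilon$ are constants. Let $P=\boldsymbol q(\mathbf D)$ and $n=|P|$. We assume $n\ge k$, since otherwise we can return $P$. Definition 1.1 is invariant under translating and rescaling single attributes. We may therefore assume that $P\subset[0,\Delta]^d$ and that distinct values of an attribute differ by at least 1.

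Write $\nu_a(X)=\mathrm{cost}_a(P,X)^{1/z}$ and $\nu(a)=\min_{|X|\le k}\nu_a(X)$. The function $\nu$ is homogeneous of degree one and monotone in the coordinatewise order. Let $\ell=\lceil\log_2(nd\Delta)\rceil$ and
$$G=\{2^{-\ell},\dots,\tfrac12,1\}^d,\qquad W=\{u\in G:\nu(u)\le3\},\qquad W^+=\{u\in G:\nu(u)\le9\alpha\}.$$

### 3.1 Boxes and tests

We start with a version of the exponential grid of [HM04] whose cells are disjoint.

**Lemma 3.1.** *Let $u\in G$, let $X\subset\mathbb R^d$ have $N^{O(1)}$ points, and let $\beta\ge1$ and $\lambda\in(0,1]$ be constants. In $\tilde O(|X|N)$ time one can compute $O(|X|\log N)$ disjoint boxes, with their counts $n_\square$, such that the boxes cover every point within $u$-distance $\beta$ of $X$ and*
$$\mathrm{diam}_u(\square)\le\lambda\big(\phi_u(\square,X)+1/n\big).$$
*Here $\phi_u(\square,X)$ is the $u$-distance between $\square$ and $X$. The box containing a given point can be found in $\tilde O(1)$ time.*

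*Proof.* Multiply each coordinate $j$ by $u_j$. Start with the $O(|X|)$ half-open cubes of the integer grid within distance $\beta$ of $X$. Split a cube into $2^d$ equal cubes as long as its diameter exceeds $\lambda\max\{\phi_u(\square,X),1/n\}$.

There are $O(\log N)$ levels. A cube that is split lies within distance $\mathrm{diam}_u(\square)/\lambda$ of $X$. So each $x\in X$ accounts for $O(1)$ splits per level, and these can be listed directly from $x$. Count the leaves with Lemma 2.1, and locate a point by descending through the levels. ∎

**Lemma 3.2.** *For $u\in G$ and a constant $\theta\ge1$, there is a procedure $\mathsf{Test}(u,\theta)$ that either rejects or returns a set $S$ of at most $k$ centers with $\nu_u(S)\le3\alpha\theta$. If $\nu(u)\le\theta$, then with high probability it does not reject. It takes $\tilde O(kN+k^2+T_\gamma(k))$ time.*

*Proof.* Compute $S$ by Lemma 2.2, and apply Lemma 3.1 to $S$ with $\beta=\alpha\theta$ and $\lambda=1$. Reject if the counts do not add up to $n$, or if $\sum_\square n_\square\phi_u(\square,S)^z>\beta^z$. Either event implies $\nu_u(S)>\alpha\theta$.

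Otherwise, every $t\in P\cap\square$ has $\phi_u(t,S)\le2\phi_u(\square,S)+1/n$. Minkowski's inequality gives $\nu_u(S)\le2\beta+1\le3\alpha\theta$. ∎

For $J\subseteq[d]$, let $u^J\in G$ agree with $u$ on $J$ and equal $2^{-\ell}$ elsewhere, and let $\bar J=[d]\setminus J$. To *certify* $u$, we look for a set $J$ such that $\mathsf{Test}(u^J,9\alpha)$ and $\mathsf{Test}(u^{\bar J},9\alpha)$ both return, say $S$ and $S'$. We then put $X_u=\pi_J(S)\times\pi_{\bar J}(S')$. Since $\phi_u(t,X_u)\le\phi_{u^J}(t,S)+\phi_{u^{\bar J}}(t,S')$, we have
$$|X_u|\le k^2\qquad\text{and}\qquad\nu_u(X_u)\le54\alpha^2. \tag{1}$$

### 3.2 The coreset

A *range* $Q\subseteq G$ is a product of $d$ intervals of grid values. A nonempty range has a smallest element $\mathrm{lo}(Q)$ and a largest element $\mathrm{hi}(Q)$. Given an axis, let $Q_{\le r}$ consist of the first $r$ slices of $Q$ along that axis, and let $Q_{>r}$ be the rest.

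**Algorithm.** The procedure $\mathsf{Search}(Q,i)$ either fails or returns a set of certified scalings.

1. If $Q$ is empty, return $\emptyset$.
2. If $i=0$, run $\mathsf{Test}(\mathrm{lo}(Q),3)$ and return $\emptyset$ if it rejects. Otherwise, return $\{\mathrm{hi}(Q)\}$ if $\mathrm{hi}(Q)$ can be certified, and fail if not.
3. If $i>0$, try each axis as follows. By binary search, find $r$ such that $\mathsf{Search}(Q_{\le r},i-1)$ succeeded, and either $Q_{\le r}=Q$ or $\mathsf{Search}(Q_{\le r+1},i-1)$ failed. If $\mathsf{Search}(Q_{>r},i-1)$ also succeeds, return the union of the two results. Fail if no axis works.

The binary search only maintains a successful index below a failed one, so it does not need the outcomes to be monotone.

Let $U=\mathsf{Search}(G,dh_d)$ and $\eta=\varepsilon/7$. For each $u\in U$, apply Lemma 3.1 to $X_u$ with $\beta=54\alpha^2$ and $\lambda=\eta/(\beta+1)$. Let $\mathcal B_u$ be the resulting boxes with $n_\square>0$. By (1), they partition $P$.

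Let $K=\sum_{u\in U}|\mathcal B_u|$. Draw $M=\Theta(K\eta^{-2}\log N)$ tuples independently, each by choosing one of the $K$ boxes uniformly and then a uniform tuple in it. A tuple $t$ is drawn with probability
$$p(t)=\frac1K\sum_{u\in U}\frac1{n_{\square_u(t)}},$$
where $\square_u(t)\in\mathcal B_u$ contains $t$. Give each drawn tuple weight $1/(Mp(t))$, and return this weighted set $\mathcal C$.

**Correctness.** We condition on the event that no call $\mathsf{Test}(u,\theta)$ with $\nu(u)\le\theta$ rejects.

**Lemma 3.3.** *The search succeeds, $|U|=O(1)$, and every $v\in W$ satisfies $v\le u$ for some $u\in U$.*

*Proof.* A successful call $\mathsf{Search}(Q,i)$ returns at most $2^i$ scalings, and each element of $Q\cap W$ is dominated by one of them. For $i=0$ this holds because a rejection implies $\nu(\mathrm{lo}(Q))>3$, and hence $Q\cap W=\emptyset$. For $i>0$ it follows by induction. It remains to prove success.

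Call $u\in G$ *splittable* if $u^J,u^{\bar J}\in W^+$ for some $J$. Both $W^+$ and the set of splittable scalings are closed downwards in $G$. Call a range $Q$ *$0$-simple* if it is empty, or $\mathrm{lo}(Q)\notin W^+$, or $\mathrm{hi}(Q)$ is splittable. Call it *$i$-simple* if $Q_{\le r}$ and $Q_{>r}$ are $(i-1)$-simple for some axis and some $r$. By induction, every subrange of an $i$-simple range is $i$-simple.

We claim that $\mathsf{Search}(Q,i)$ succeeds on every $i$-simple range. Let $i=0$. If $\mathrm{lo}(Q)\notin W^+$, the first test must reject, by Lemma 3.2. If $\mathrm{hi}(Q)$ is splittable, certification succeeds whenever it is attempted. Now let $i>0$, and let $r^*$ and an axis witness that $Q$ is $i$-simple. Along that axis, the calls on $Q_{\le r}$ succeed for all $r\le r^*$. So the binary search ends at some $r\ge r^*$. Then $Q_{>r}\subseteq Q_{>r^*}$ is $(i-1)$-simple, and the last call succeeds too.

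Finally, we show that $G$ is $dh_d$-simple. Apply Lemma 2.3 to $W^+$ to obtain $H$. For $x,y\in H$, the coordinatewise maximum $u=\max(x,y)$ is splittable: with $J=\{j:x_j\ge y_j\}$ we have $u^J\le x$ and $u^{\bar J}\le y$.

Cut $G$ successively by the at most $dh_d$ conditions $v_j\le x_j$, for $x\in H$ and $j\in[d]$. Let $Q$ be a resulting range with $\mathrm{lo}(Q)\in W^+$. Then $\mathrm{lo}(Q)\le\max(x,y)$ for some $x,y\in H$. Since $Q$ lies on one side of every cut, also $\mathrm{hi}(Q)\le\max(x,y)$. So $\mathrm{hi}(Q)$ is splittable and $Q$ is $0$-simple. ∎

Define the *movement* of a partition under a scaling $a$ as
$$\mathrm{mov}_a(\mathcal B)=\Big(\sum_{\square\in\mathcal B}n_\square\,\mathrm{diam}_a(P\cap\square)^z\Big)^{1/z}.$$

**Lemma 3.4.** *For every scaling $a$ there is $u\in U$ with $\mathrm{mov}_a(\mathcal B_u)\le\eta\,\nu(a)$.*

*Proof.* We show that $\nu(a)\le1$ implies $\min_{u\in U}\mathrm{mov}_a(\mathcal B_u)\le\eta$. The lemma follows by homogeneity, using arbitrarily large multiples of $a$ when $\nu(a)=0$.

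Let $v_j$ be the smallest grid value that is at least $\min(a_j,1)$. Then $v_j\le2a_j+2^{-\ell}$. Optimal centers for $a$ can be taken in $[0,\Delta]^d$, so
$$\nu(v)\le2\nu(a)+n\,2^{-\ell}\sqrt d\,\Delta\le3 .$$
By Lemma 3.3, $v\le u$ for some $u\in U$. Lemma 3.1, inequality (1) and Minkowski's inequality give $\mathrm{mov}_u(\mathcal B_u)\le\lambda(\beta+1)=\eta$.

In particular, two tuples $t,t'$ in the same box satisfy $\|t-t'\|_u<1$. If $a_j>u_j$, then $u_j=1$, and therefore $t_j=t'_j$. Hence $\|t-t'\|_a\le\|t-t'\|_u$, and $\mathrm{mov}_a(\mathcal B_u)\le\eta$. ∎

**Lemma 3.5.** *With high probability, $\mathcal C$ is a scale-free $\varepsilon$-coreset for $P$.*

*Proof.* Fix one of the $K$ boxes. The weight of $\mathcal C$ in it has expectation $n_\square$, and each draw contributes at most $Kn_\square/M$. By the Chernoff and union bounds, with high probability every box receives weight $(1\pm\eta)n_\square$.

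Fix $a$ and $C$, let $\rho=\nu_a(C)\ge\nu(a)$, and take $u$ from Lemma 3.4. For $\square\in\mathcal B_u$, let $f^-_\square$ and $f^+_\square$ be the minimum and maximum of $\phi_a(\cdot,C)$ on $P\cap\square$. They differ by at most $\mathrm{diam}_a(P\cap\square)$. So the numbers $F^\pm=(\sum_\square n_\square(f_\square^\pm)^z)^{1/z}$ satisfy
$$F^-\le\rho\le F^+\le F^-+\eta\rho .$$
Since $\mathcal C\subseteq P$, its cost lies between $(1-\eta)(F^-)^z$ and $(1+\eta)(F^+)^z$. It therefore lies between $(1-\eta)^3\rho^z\ge(1-\varepsilon)\rho^z$ and $(1+\eta)^3\rho^z\le(1+\varepsilon)\rho^z$. ∎

**Running time.** The search has constant depth, and each call makes $O(\log\ell)$ recursive calls. So there are $\log^{O(1)}N$ tests, and the event on which we conditioned holds with high probability. There are $K=O(k^2\log N)$ boxes. Constructing them, and drawing all samples from each box in one batch, takes $\tilde O(k^2N)$ time.

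If $\log\Delta$ is not polynomial in $N$, we repeat each test to reduce its one-sided error. The hidden factor in the running time becomes $\log^{O(1)}(N\log\Delta)$, and the size is unchanged.

**Theorem 3.6.** *Given a fixed acyclic query $\boldsymbol q$, an instance $\mathbf D$, a parameter $k$ and a constant $\varepsilon\in(0,1)$, one can compute in $\tilde O(k^2N+T_\gamma(k))$ time a weighted subset of $\boldsymbol q(\mathbf D)$ of size $O(k^2\log^2N)$ that is a scale-free $\varepsilon$-coreset with high probability.*

## 4 Many attributes

From now on, $d$ and $m$ are not constants. We first treat an explicit point set and then extend the result to joins.

### 4.1 A single table

Let $P\subset\mathbb R^d$ be a set of $n$ points with weights $w$, and let $\varepsilon,\delta\in(0,1)$.

**Algorithm.** For each attribute $j$, compute by dynamic programming an optimal set $Y_j\subset\mathbb R$ of at most $k$ centers for that attribute alone. Let $\hat t_j$ be the center in $Y_j$ nearest to $t_j$, and set
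$$e_j(t)=|t_j-\hat t_j|,\qquad E_j=\sum_{t\in P}w(t)e_j(t)^z .$$

Each pair of consecutive centers $y<y'$ in $Y_j$ defines a *bit* of $t$, equal to 1 if and only if $\hat t_j\ge y'$. There are at most $(k-1)d$ bits. Let $\mu(t)$ be the vector of all monomials of degree at most $s$ in the bits of $t$. It has at most $(kd)^s$ entries.

Order $P$ randomly by sampling without replacement with probabilities proportional to $w$. Let $\xi(t)$ be the probability that $\mu(t)$ is not in the span of the vectors of the earlier points. In every order, this happens for at most $(kd)^s$ points.

Repeat the experiment $O(n\log(2n/\delta))$ times, and let $\bar\xi(t)$ be twice the observed frequency plus $1/n$. By the Chernoff bound, $\bar\xi\ge\xi$ on all of $P$ with probability $1-\delta/3$. We condition on this event. Define
$$\sigma(t)=72k^5\Big(\bar\xi(t)+\sum_{j:E_j>0}\frac{w(t)e_j(t)^z}{E_j}\Big).$$
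Then
$$\Sigma:=\sum_t\sigma(t)\le72k^5\big(2(kd)^s+1+d\big)=O(k^{s+5}d^s).$$

Let $\tau$ be as in Lemma 2.5, and let $\Sigma'=\sum_t\tau(t)$. Return a weighted sample, as in Lemma 2.4, from the distribution
$$p(t)=\frac{\sigma(t)}{2\Sigma}+\frac{\tau(t)}{2\Sigma'} .$$
The number of draws is given in Theorem 4.4.

**Correctness.** The first lemma is folklore.

**Lemma 4.1.** *Every real function on a nonempty set $Z\subseteq\{0,1\}^r$ agrees on $Z$ with a polynomial of degree at most $\log_2|Z|$.*

*Proof.* The case $|Z|=1$ is trivial. Otherwise, take a coordinate $x_i$ that is not constant on $Z$. Let $\chi$ be $x_i$ or $1-x_i$, chosen to equal 1 on at most half of $Z$. By induction, let $\psi_0$ agree with the function $f$ where $\chi=0$, and let $\psi_1$ agree with $f-\psi_0$ where $\chi=1$. Then $\deg\psi_1\le\log_2|Z|-1$, and $\psi_0+\chi\psi_1$ is the required polynomial. ∎

The next proof starts by keeping one coordinate per center, as in [BJKW21], but chooses it randomly to avoid losing a power of $d$. Bounding the number of important items by the dimension of a space of polynomials is familiar from constraint and code sparsification [JP19, KPS24].

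**Lemma 4.2.** *For every $t\in P$, every scaling $a$ and every set $C$ of at most $k$ centers,*
$$w(t)\,\phi_a(t,C)^z\le\sigma(t)\,\mathrm{cost}_a(P,C).$$

*Proof.* We may assume $\phi_a(t,C)=1$. Let $\Gamma=\mathrm{cost}_a(P,C)$. We must show $w(t)/\Gamma\le\sigma(t)$.

*Reduction to $k$ attributes.* For each $c\in C$, choose an attribute $j_c$, taking $j$ with probability $a_j^2(t_j-c_j)^2/\|t-c\|_a^2$. Define a scaling $b$ by
$$b_j^2=\sum_{c:\,j_c=j}(t_j-c_j)^{-2}.$$
Its support $J$ has at most $k$ elements, and $\phi_b(t,C)\ge1$. Since $\|t-c\|_a\ge1$ for all $c$, we have $\mathbb E\,b_j^2\le ka_j^2$. Jensen's inequality gives $\mathbb E\|x\|_b^z\le k\|x\|_a^z$ for every $x$. So we can fix an outcome with $\mathrm{cost}_b(P,C)\le k\Gamma$. By the optimality of $Y_j$, also $b_j^zE_j\le k\Gamma$ for every $j$.

Let $\theta=1/(6k^{3/2})$, so that $\theta^{-z}\le36k^3$. Suppose that $b_je_j(t)>\theta$ for some $j\in J$. Then $e_j(t)^z/E_j\ge\theta^z/(k\Gamma)$, and the second term of $\sigma(t)$ gives the claim. So assume that $b_je_j(t)\le\theta$ for all $j\in J$.

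*Reduction to $k+1$ patterns.* Call $x\in P$ *regular* if $\phi_b(x,C)\le\theta$ and $b_je_j(x)\le\theta$ for all $j\in J$. The point $t$ is not regular. By Markov's inequality, the points that are not regular have total weight at most
$$(k+1)\,k\Gamma\,\theta^{-z}\le72k^5\Gamma .$$

Call the bit of a consecutive pair $y<y'$ in $Y_j$ *active* if $b_j(y'-y)>4\theta$. The *pattern* of a point is the vector of its active bits. Two regular points $x,x'$ with the same nearest center under $b$ satisfy $b_j|\hat x_j-\hat x'_j|\le4\theta$ for all $j$, so they have the same pattern. Hence the regular points have at most $k$ patterns.

None of these is the pattern of $t$. Indeed, suppose $t$ and a regular point $x$ have the same pattern. Then every gap of $Y_j$ between $\hat t_j$ and $\hat x_j$ is inactive, so for $j\in J$,
$$b_j|t_j-x_j|\le4\theta(k-1)+2\theta\le4\theta k .$$
This gives $\phi_b(t,C)\le4\theta k^{3/2}+\theta<1$, a contradiction.

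*Separation by a polynomial.* By Lemma 4.1, some polynomial of degree at most $s$ in the bits equals 1 at $t$ and vanishes at all regular points. Thus $\mu(t)$ is outside the span of the vectors of the regular points. In the random order, $t$ is the first non-regular point with probability at least $w(t)/(72k^5\Gamma)$. Therefore $\xi(t)\ge w(t)/(72k^5\Gamma)$, and the first term of $\sigma(t)$ gives the claim. ∎

Applying Lemma 2.4 at this point would cost an additional factor of about $d$, coming from the pseudo-dimension. The next lemma confines that factor to a part of the cost function that is much cheaper to sample. Set
$$\eta=\varepsilon/5,\qquad B=36(k+1)/\eta^2,\qquad \vartheta(t)=B\tau(t)/w(t).$$
Let $\mathcal G$ be the family of functions $(\min_{i\le k}Q_i)^{z/2}$, where $Q_1,\dots,Q_k$ are nonnegative polynomials of degree at most two in a common set of at most $k$ attributes.

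**Lemma 4.3.** *Let $f(t)=\phi_a(t,C)^z$, where $|C|\le k$ and $\mathrm{cost}_a(P,C)=1$. There is $g\in\mathcal G$ such that the functions*
$$f_1=\min(f,\vartheta),\qquad f_2=\max(g-\vartheta,0)$$
*satisfy $|f_1+f_2-f|\le\eta f$ on $P$.*

*Proof.* We use volume sampling, with the calculation known from linear regression [DW17]. Let $A=\mathrm{diag}(a)$. Let the columns of $O\in\mathbb R^{d\times r}$ be an orthonormal basis of the span $F$ of $\{Ac:c\in C\}$, so $r\le k$. Choose a set $J$ of $r$ rows with probability $\det(O_J)^2$. These probabilities add up to 1 by the Cauchy–Binet formula. Put $\Pi_Jy=OO_J^{-1}y_J$, with $\Pi_J=0$ if $r=0$.

The vector $y-\Pi_Jy$ vanishes on $J$. For $j\notin J$, the Schur complement formula gives
$$\big|\det[O\;y]_{J\cup\{j\}}\big|=|\det O_J|\cdot|(y-\Pi_Jy)_j| .$$
Every set of $r+1$ rows arises from $r+1$ pairs $(J,j)$. Applying Cauchy–Binet again,
$$\mathbb E\|y-\Pi_Jy\|^2\le(r+1)\det\big([O\;y]^{\mathsf T}[O\;y]\big)=(r+1)\,\mathrm{dist}(y,F)^2 .$$

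Now $\mathrm{dist}(At,F)\le\phi_a(t,C)$. By Jensen's inequality, we can fix $J$ such that $L=(I-\Pi_J)A$ satisfies $\sum_tw(t)\|Lt\|^z\le k+1$. Lemma 2.5 gives $\|Lt\|^z\le(k+1)\tau(t)/w(t)$, and hence
$$\|Lt\|\le\tfrac\eta6\,\vartheta(t)^{1/z}.$$

Define $g(t)=\min_{c\in C}\|\Pi_JAt-Ac\|^z$. It depends only on the attributes in $J$, so $g\in\mathcal G$. Moreover $|f(t)^{1/z}-g(t)^{1/z}|\le\|Lt\|$, and
$$f_1+f_2-f=\max(g-\vartheta,0)-\max(f-\vartheta,0).$$
If $f(t)^{1/z}\le\vartheta(t)^{1/z}/2$, both terms on the right vanish at $t$. Otherwise $\|Lt\|\le(\eta/3)f(t)^{1/z}$, and the right side has absolute value at most $|g(t)-f(t)|\le\eta f(t)$. ∎

**Size and running time.** We first bound two pseudo-dimensions. A $D$-dimensional vector space of functions has pseudo-dimension at most $D$. By Sauer's lemma, it produces at most $(eV/D)^D$ outcomes on $V\ge D$ comparisons. Minima of $k$ such functions therefore produce at most $(eV/D)^{kD}$ outcomes.

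For the functions $f^{2/z}$ we can take $D=2d+1$. For the functions $g^{2/z}$ we take $D=\binom{k+2}2$ and multiply by the at most $(d+1)^k$ choices of attributes. Comparing with $2^V$ and applying monotone maps, the families of the functions $f_1$ and $f_2$ have pseudo-dimensions
$$V_1=O(kd\log2k),\qquad V_2=O(k^3\log2k+k\log2d).$$

Next, $wf_1\le B\tau\le\kappa_1p$, where $\kappa_1=2B\Sigma'=O(kd/\varepsilon^2)$. Lemma 4.3 implies $f_2\le2f$, so Lemma 4.2 gives $wf_2\le2\sigma\le\kappa_2p$, where $\kappa_2=4\Sigma=O(k^{s+5}d^s)$. Both $f_1$ and $f_2$ have weighted sum at most 2.

Apply Lemma 2.4 to each family with failure probability $\delta/3$. The number of draws stated in the theorem below is enough for both $(\kappa_1,V_1)$ and $(\kappa_2,V_2)$. The weighted sum of $f_1+f_2$ over the sample is then $1\pm3\eta$. By Lemma 4.3, the weighted sum of $f$ over the sample lies between $\frac{1-3\eta}{1+\eta}\ge1-\varepsilon$ and $\frac{1+3\eta}{1-\eta}\le1+\varepsilon$.

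By homogeneity, this covers all pairs $(a,C)$ of positive cost. Zero costs are preserved because the sample is a subset of $P$. Besides sampling, the algorithm uses only dynamic programming, Gaussian elimination on the vectors $\mu(t)$, and Lemma 2.5.

**Theorem 4.4.** *For a weighted set of $n$ points in $\mathbb R^d$, one can compute a weighted subset of size*
$$O\Big(\big(k^{s+9}d^s\varepsilon^{-2}+k^3d^2\varepsilon^{-5}\big)\log^2(2d/\delta)\Big)$$
*that is a scale-free $\varepsilon$-coreset with probability at least $1-\delta$. The running time is polynomial in $n$, $(kd)^s$, $1/\varepsilon$ and $\log(1/\delta)$.*

### 4.2 Acyclic queries

We run the merge-and-reduce method [HM04] along the join tree, in the way other sketches are propagated through joins [AI+21].

Say that a weighted set $Q$ *represents $P$ with error $x$* if, after a constant zero attribute is appended to both, all costs in Definition 1.1 agree within a factor $e^{\pm x}$. Theorem 4.4, applied with one more attribute and parameter $\zeta/2$, reduces any set at an additional error of at most $\zeta\le1$.

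Under a union, the error is at most the larger of the two errors. Under a Cartesian product on disjoint attributes, with weights multiplied, the errors add. To see this, fix a point of the second factor. Its attributes and the appended attribute add a nonnegative constant to the squared distance to each center. The appended attribute of the first factor can reproduce these constants. So the first factor can be replaced by its representative, and then the second by symmetry.

**Algorithm.** Root the join tree. For a node $v$, let $K_v$ be the attributes it shares with its parent, with $K_v=\emptyset$ at the root. For a value $y$ of $K_v$, let $P_v(y)$ be the join results of the subtree of $v$ that agree with $y$, with the attributes $K_v$ removed. Then
$$P_v(y)=\bigsqcup_{r\in R_v:\ \pi_{K_v}(r)=y}\ \{r'\}\times\prod_{v'\text{ child of }v}P_{v'}\big(\pi_{K_{v'}}(r)\big),$$
where $r'$ is $r$ without the attributes $K_v$. The factors have disjoint attributes by the definition of a join tree. At the root we obtain $\boldsymbol q(\mathbf D)$.

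Evaluate this recurrence bottom-up, using binary products and balanced binary unions. After each operation, reduce the result with error
$$\zeta=\frac{\varepsilon}{4m(1+\lceil\log_2N\rceil)} .$$
At the root, apply Theorem 4.4 once more with parameters $\varepsilon/4$ and $\delta/2$.

**Correctness.** If $x_v$ is the largest error at node $v$, then
$$x_v\le\sum_{v'}(x_{v'}+\zeta)+\zeta\lceil\log_2N\rceil .$$
So the error at the root is at most $\varepsilon/4$. After the last reduction, all costs are preserved within $1\pm\varepsilon$.

**Running time.** There are $O(mN)$ intermediate reductions. We run each with failure probability $\Theta(\delta/(mN))$, for a total of at most $\delta/2$. The input of each has at most the square of the size given by Theorem 4.4.

**Theorem 4.5.** *Given an acyclic query $\boldsymbol q$, an instance $\mathbf D$, a parameter $k\ge3$ and a constant $\varepsilon\in(0,1)$, one can compute a weighted subset of $\boldsymbol q(\mathbf D)$ of size*
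$$O\big(k^{s+9}\,d^{s}\log^2(2d/\delta)\big),\qquad s=\lfloor\log_2(k+1)\rfloor,$$
*that is a scale-free $\varepsilon$-coreset with probability at least $1-\delta$. The running time is $N\cdot\big((kd)^s\,m\log(2N/\delta)\big)^{O(1)}$.*

## 5 Lower bounds

In this section, $\mathcal C$ is any finite set with positive weights. It need not consist of join results.

### 5.1 Dependence on the number of attributes

The hard instance is a Cartesian product of one-hot encoded categorical attributes. As in the bounds of [CDW21], a query detects whether one particular pattern occurs in a projection.

**Theorem 5.1.** *Let $k\ge3$ and $d\ge s$. There is an acyclic join of $s$ relations over $d$ attributes with the following property. If $\mathcal C$ has cost zero for exactly the same pairs $(a,C)$ as $\boldsymbol q(\mathbf D)$, where $a\in\{0,1\}^d$ and $|C|\le k$, then $|\mathcal C|\ge\lfloor d/s\rfloor^s$.*

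*Proof.* Let $g=\lfloor d/s\rfloor$. Each relation has $g$ attributes of its own and consists of the $g$ unit vectors. Any remaining attributes are constant, and we ignore them. The join has $g^s$ results.

On a single attribute, the centers 0 and 1 have cost zero. So every point of $\mathcal C$ is binary. On two attributes of the same relation, the centers $00$, $01$ and $10$ have cost zero. So every point of $\mathcal C$ has at most one 1 in each relation.

Let $t$ be a join result, and project onto the $s$ attributes where $t$ equals 1. Take as centers the $2^s-1\le k$ binary vectors other than the all-ones vector. The cost on the join is positive, so some point of $\mathcal C$ equals 1 on all these attributes. By the previous paragraph, this point is $t$. Thus $\mathcal C$ contains every join result. ∎

For $k=d$, Theorems 4.5 and 5.1 show that the optimal size is $d^{\Theta(\log d)}$.

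### 5.2 Dependence on the number of centers

Fix an integer $g\ge1$. Define sets $Z_i\subseteq\{1,\dots,g^{i+1}\}^{2^i}$ by $Z_0=\{1,\dots,g\}$ and
$$Z_{i+1}=\Big\{\big(x+(b-1)g^{i+1}\mathbf 1,\ \ y+(g-b)g^{i+1}\mathbf 1\big):\ 1\le b\le g,\ \ x,y\in Z_i\Big\}.$$
We call $b$ the *leading digit*. It orders the two halves of the attributes in opposite directions. Since $|Z_{i+1}|=g|Z_i|^2$, we have $|Z_i|=g^{2^{i+1}-1}$.

For $x,r\in Z_i$, the *view* $x|r$ is obtained from $x$ by replacing every entry $x_j>r_j$ with $\infty$.

**Lemma 5.2.** *Let $d=2^i$. For every $r\in Z_i$, there are at most $(2^d-1)g^d$ distinct views $x|r$ with $x\in Z_i$.*

*Proof.* For $i=0$ there are at most $g$ views. Assume the claim for $d=2^i$, and let $r\in Z_{i+1}$ have leading digit $b$.

If $x$ has a smaller leading digit, the entire second half of $x|r$ is $\infty$. If it has a larger one, the entire first half is $\infty$. These cases give at most $(g-1)|Z_i|\le g^{2d}$ views. The points with leading digit $b$ give at most $(2^d-1)^2g^{2d}$ views, by induction on each half. Finally, $(2^d-1)^2+1\le2^{2d}-1$. ∎

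**Theorem 5.3.** *Let $d$ be a power of two, $k\ge2^d$ and $\beta\ge1$. There is a relation $P\subset\mathbb R^d$ with at most $k^2$ tuples such that every $\mathcal C$ that preserves all the costs of Definition 1.1 within a factor $\beta$ has*
$$|\mathcal C|\ge16^{-d}\,k^{2-1/d}.$$

*Proof.* Let $g=\lfloor k^{1/d}/2\rfloor\ge k^{1/d}/4$ and $Z=Z_{\log_2d}$. Then $n=|Z|=g^{2d-1}$ lies between $16^{-d}k^{2-1/d}$ and $k^2$. For a large number $\Lambda\ge2$, put $\psi(x)=(\Lambda^{-x_1},\dots,\Lambda^{-x_d})$, where $\Lambda^{-\infty}=0$. Let $P=\psi(Z)$.

Fix $r\in Z$, let $a_j=\Lambda^{r_j}$, and define
$$C^+=\{\psi(x|r):x\in Z\}\cup\{0\},\qquad C^-=C^+\setminus\{\psi(r)\}.$$
By Lemma 5.2, $|C^+|\le(2g)^d\le k$. Since $\|\psi(x)-\psi(x|r)\|_a\le\sqrt d/\Lambda$, we have $\mathrm{cost}_a(P,C^+)\le n(\sqrt d/\Lambda)^z$.

After scaling by $a$, the point $\psi(r)$ is the all-ones vector. Every center of $C^-$ has a scaled coordinate that is 0 or at least $\Lambda$. So $\mathrm{cost}_a(P,C^-)\ge1$.

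Let $\zeta=1/(4\sqrt d)$, and choose $\Lambda$ so that $\beta^2n(\sqrt d/\Lambda)^z<\zeta^z$. Then $\mathrm{cost}_a(\mathcal C,C^+)<\zeta^z\mathrm{cost}_a(\mathcal C,C^-)$. Hence some $y\in\mathcal C$ has $\phi_a(y,C^+)<\zeta\phi_a(y,C^-)$, and its nearest center in $C^+$ must be $\psi(r)$. Since $0\in C^-$,
$$\|y-\psi(r)\|_a<\zeta\|y\|_a\le\zeta\big(\|y-\psi(r)\|_a+\sqrt d\big).$$
This gives $\|y-\psi(r)\|_a<1/3$, so $2/3<\Lambda^{r_j}y_j<4/3$ for every $j$. These inequalities determine $r$ from $y$. Therefore $|\mathcal C|\ge n$. ∎

This construction needs a large spread. If the algorithm of Section 3 is run with one $k$-clustering for each scaling in $W$, it gives a coreset of size $k\log^{O(d)}(N\Delta)$. Theorem 5.1, in contrast, uses only binary data.

## 6 Conclusion

A single weighted subset of the join results can support $k$-median or $k$-means clustering under every choice of attributes and units. We determined the exponent of $d$ in its size for every fixed $k\ge3$, and the smallest exponent of $k$ that is valid for all fixed $d$.

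Three gaps remain. For $k\le2$, Theorem 4.4 gives $O(d^2\log^2d)$ points, and we expect a near-linear bound. For a particular dimension, the exponent of $k$ is not determined; in the plane it lies between $3/2$ and $2$. Finally, we do not know whether the factor $k^{s+9}$ in Theorem 4.5 can be made polynomial in $k$.
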